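# ON LEARNING TWO CATEGORIES WITHOUT A TEACHER FROM CONDITIONALLY INDEPENDENT PATTERNS WITH DEPENDENT LABELS

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

Watanabe [17] showed that the Bayes rule can be learned nonparametrically from a dependent, nonstationary training sequence when a teacher supplies every category. In his second example all the dependence lies in the categories. They form a general process, and given this process the patterns are independent, with unknown densities $p_1$ and $p_2$. There, as in later work with a teacher ([14], [16]), dependence is an obstacle. We ask when it can replace the teacher, and how much it is then worth.

If the categories are independent and identically distributed, the patterns reveal only a mixture of $p_1$ and $p_2$. Learning without a teacher is known to be possible for several particular structures:

- repeated observations of one category ([3], [8]);
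- two samples with different proportions of the categories [11];
- Markov categories ([2], [5]), for which minimax rates for the densities [1] and bounds on the clustering risk [6] are available;
- more general stationary categories, when the densities are translates of one another [7].

We know of no earlier criterion, and no earlier minimax rate, for an arbitrary law of the categories. This paper gives both.

The answer is expressed through an experiment that involves no patterns. Reveal each category independently with probability $\delta$, and call the result the *$\delta$-sample*. What matters is how well the $\delta$-sample can be told apart from that of coin tossing.

Throughout, there are two categories, their long-run proportion $q\in(0,1)$ is known, and the patterns are conditionally independent. The aim is to find the partition given by $\{p_1>p_2\}$, up to the naming of its two parts. This partition minimizes the average of the two error probabilities, and it is the Bayes rule when $q=1/2$. We prove the following.

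1. Let the law of the categories be known, and let their relative frequency tend to $q$ in probability. A rule without a teacher that is consistent for all densities exists **if and only if** the $\delta$-sample is singular to that of coin tossing for every $\delta>0$ (Theorem 1).

2. Let the law of $n$ categories belong to any known family in which the relative frequency has mean square deviation $O(1/n)$ from $q$. Let the densities be $\beta$-Hölder on $[0,1]^N$, with $0<\beta\le1$. Then the minimax excess error is of the order of **the least $\varepsilon$ for which the $\varepsilon^2$-sample rejects coin tossing at level $\exp(-\varepsilon^{-N/\beta})$** (Theorem 2). The constants depend neither on $n$ nor on the family. The bounds hold in probability, and the failure probabilities in the two directions differ by a fixed factor.

3. A single rule, depending only on $q$, is consistent for all densities and all stationary ergodic sequences of categories with proportion $q$ that are not independent (Theorem 3).

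No mixing condition is used, and the first two results do not require stationarity. We make no claim of computational efficiency.

Section 2 states the problem and the assumptions. Section 3 gives the learning algorithm and proves the theorems. Section 4 evaluates the criterion and the rate in three examples, and Section 5 credits the methods that we borrow.

## § 2. Formulation of the problem and Assumptions.

Let $\Theta_1,\Theta_2,\ldots$ take values in $\{\theta_1,\theta_2\}$, and let $P$ be their joint law. Only the patterns $X_1,X_2,\ldots\in R^N$ are observed. Fix $q\in(0,1)$ and put $q_0=\min(q,1-q)$. Let $Q$ be the law under which the $\Theta_t$ are independent and equal to $\theta_1$ with probability $q$. We write
$$\xi_t=1\{\Theta_t=\theta_1\}-q,\qquad \bar\xi_n=n^{-1}\sum_{t\le n}\xi_t .$$

**ASSUMPTION 1.** Given all the categories, the patterns are independent, and $X_t$ has density $p_i$ when $\Theta_t=\theta_i$.

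This is the model (4.4) of [17], and it is assumed everywhere. Put
$$m=qp_1+(1-q)p_2,\qquad v=p_1-p_2 .$$
Then the conditional density of $X_t$ is $m+\xi_tv$.

**ASSUMPTION 2.** $\bar\xi_n\to0$ in probability.

This follows from conditions (4.6) and (4.7) of [17] when the prior probabilities tend to $q$. The next two assumptions are used only for the order of convergence. There $n$ is fixed, and $\mathcal P$ is a nonempty family of laws of $(\Theta_1,\ldots,\Theta_n)$.

**ASSUMPTION 3.** $E_P\,\bar\xi_n^{\,2}\le B/n$ for every $P\in\mathcal P$.

**ASSUMPTION 4.** The densities vanish outside $[0,1]^N$, and $|p_i(x)-p_i(y)|\le C_0\|x-y\|^\beta$ on this cube, where $C_0>0$ and $0<\beta\le1$.

If we decide $\theta_1$ on a set $G$, the average of the two error probabilities is
$$e(G)=\tfrac12\int_{G^c}p_1+\tfrac12\int_Gp_2 .$$
Its minimum $e^*$ is attained at $\{v>0\}$. Since the names of the categories cannot in general be learned without a teacher, we use the loss
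$$L(G)=\min\{e(G),e(G^c)\}-e^*=\tfrac14\Big(\|v\|_1-\Big|\int (2\cdot1_G-1)\,v\Big|\Big)\le \tfrac12. \tag{2.1}$$

A *rule* is a set $\hat G$ that depends measurably on $X_1,\ldots,X_n$. Let $R(\eta)$ be the infimum of the numbers $r$ for which some rule has $\Pr(L(\hat G)>r)\le\eta$ for all $P\in\mathcal P$ and all densities satisfying Assumption 4.

Tests may be randomized, and the null hypothesis is always $Q$. The *level* of a test is its probability of rejection under $Q$. Its *miss probability* under $P$ is its probability of not rejecting.

The *$\delta$-sample* is obtained by keeping each $\Theta_t$ independently with probability $\delta$ and replacing the others by blanks. We call $\mathcal P$ *$(\delta,\Lambda,\eta)$-distinguishable* if some test on the $\delta$-sample has level at most $e^{-\Lambda}$ and miss probability at most $\eta$ under every $P\in\mathcal P$. This property is preserved when $\delta$ increases or $\Lambda$ decreases. Put
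$$\rho(\eta)=\inf\{\varepsilon\in(0,1]:\ \mathcal P\text{ is }(\varepsilon^2,\varepsilon^{-N/\beta},\eta)\text{-distinguishable}\}, \tag{2.2}$$
with $\rho(\eta)=1$ if the set is empty. Since $dP/dQ\le q_0^{-n}$, we have $\rho(\eta)>0$ for $\eta<1$.

**REMARK.** For $q=1/2$, the loss (2.1) is the excess over the Bayes risk, up to naming. For other $q$ the Bayes partition need not be identifiable, even when $P$ is known. Let the categories come in independent pairs of equal values. A pair of patterns then has density $m\otimes m+q(1-q)\,v\otimes v$, which is unchanged when $v$ is replaced by $-v$. Take $q=0.6$, let $m=1$ on $[0,1]$, and let $v$ equal $1,0,-1$ on the three thirds. The two models have different Bayes partitions, but the same loss (2.1).

## § 3. Main results.

The algorithm turns each pattern into a coin whose bias is a function $w$ of the pattern. If $\int wv=0$, these coins are independent and identically distributed, whatever the categories are. Otherwise they form a noisy copy of the categories. We shall recover the direction of $v$ by deciding between these two cases for all $w$ at once.

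We first compare different kinds of noise. A *channel* is a pair $W=(W_1,W_2)$ of probability measures. It acts independently at each instant, giving an output with law $W_i$ for the category $\theta_i$. Put
$$W^{r}=rW_1+(1-r)W_2,\qquad I(W)=\int\Big(\frac{dW_1}{dW^q}-\frac{dW_2}{dW^q}\Big)^2dW^q .$$
Three channels will occur:

- the $\delta$-sample, with $I=\delta/(q(1-q))$;
- a random sign with conditional mean $s\xi_t$, with $I=s^2$;
- the pattern itself, with $I=\int v^2/m$.

For finitely many instants, let $\mathcal L_W$ be the likelihood ratio of the outputs under $P$ with respect to $Q$.

**LEMMA 1.** *If $I(W')\ge4q_0^{-2}I(W)$, then for every $P$ and every $0<\alpha\le1/2$,*
$$E_Q\,\mathcal L_{W'}^{1-\alpha}\le E_Q\,\mathcal L_W^{1-\alpha}. \tag{3.1}$$

**PROOF.** Put $f(x)=\alpha+(1-\alpha)x-x^{1-\alpha}$. By Taylor's formula,
$$f(x)=\alpha(1-\alpha)(x-1)^2\int_0^1(1-u)\{1+u(x-1)\}^{-1-\alpha}du .$$
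For $0\le x\le1/q_0$ the expression in braces lies between $1-u$ and $1/q_0$. Hence
$$\tfrac14\alpha q_0^2(x-1)^2\le f(x)\le\alpha(x-1)^2 .$$

For $r\in[0,1]$, the ratio $x=dW^r/dW^q$ lies in $[0,1/q_0]$. Under $W^q$ it has mean $1$ and variance $(r-q)^2I(W)$. Therefore $A_W(r)=\int x^{1-\alpha}dW^q$ satisfies
$$\tfrac14\alpha q_0^2(r-q)^2I(W)\le1-A_W(r)\le\alpha(r-q)^2I(W).$$
The same holds for $W'$, and so $A_{W'}(r)\le A_W(r)$ for all $r$.

Now replace $W$ by $W'$ one instant at a time. At instant $t$, let $V$ denote the outputs at the other instants, let $\mathcal L(V)$ be their likelihood ratio, and put $r(V)=P(\Theta_t=\theta_1\mid V)$. Neither $\mathcal L(V)$ nor $r(V)$ depends on the channel used at $t$.

If that channel is $W$, the full likelihood ratio is $\mathcal L(V)\,dW^{r(V)}/dW^q$. Under $Q$ the output at $t$ is independent of $V$. The moment of order $1-\alpha$ is thus
$$E_Q\big[\mathcal L(V)^{1-\alpha}A_W(r(V))\big],$$
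and the replacement does not increase it. ∎

**LEMMA 2.** *Let $I(W')\ge4q_0^{-2}I(W)$, and let $W'$ have finitely many outputs. Let $\tau=\log(1/\eta)\ge1$ and $\Lambda\ge2\tau^2$. Suppose that a test on the outputs of $W$ has level at most $e^{-\Lambda}$ and miss probability at most $\eta$ on $\mathcal P$. Then some test on the outputs of $W'$ has level at most $e^{-\Lambda/(10\tau)}$ and miss probability at most $3\eta$ on $\mathcal P$.*

**PROOF.** Let $\varphi$ be the given test, and let $P$ lie in the closed convex hull of $\mathcal P$. The miss probability of $\varphi$ under $P$ is still at most $\eta$. Put $\alpha=\tau/\Lambda\le1/2$. Hölder's inequality, with the weights $\varphi$ and $1-\varphi$, gives
$$E_Q\mathcal L_W^{1-\alpha}\le (E_Q\varphi)^\alpha+(E_P(1-\varphi))^{1-\alpha}\le\eta(1+\sqrt e).$$

Put $\Lambda'=\Lambda/(10\tau)$. The test that rejects when $\mathcal L_{W'}\ge e^{\Lambda'}$ has level at most $e^{-\Lambda'}$. By Lemma 1 its miss probability under $P$ is at most
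$$e^{\alpha\Lambda'}E_Q\mathcal L_{W'}^{1-\alpha}\le e^{1/10}(1+\sqrt e)\eta<3\eta .$$
The tests of level at most $e^{-\Lambda'}$ form a compact convex set of finite dimension, and the miss probability is affine both in the test and in $P$. The minimax theorem gives one test for all $P$. ∎

For $a\in[-1,1]^\ell$, let $\Pi_a$ be the law of independent signs with means $a_1,\ldots,a_\ell$. For a test $\varphi$ on the $\delta$-sample of $\ell$ categories, let $\mathcal C(\varphi)$ be the set of category sequences at which the conditional miss probability is at most $1/12$. The next lemma makes both errors exponentially small on this set.

**LEMMA 3.** *Let $M\ge1$, let $\varphi$ have level at most $e^{-2500M}$, and suppose that*
$$s:=12(\delta/q_0^3)^{1/2}\le1. \tag{3.2}$$
*Then there is a set $F\subset\{-1,1\}^\ell$ such that $\Pi_0(F)\le e^{-25M}$, and $\Pi_{s\xi}(F^c)\le e^{-25M}$ whenever $\xi=(\xi_1,\ldots,\xi_\ell)$ comes from a sequence in $\mathcal C(\varphi)$.*

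**PROOF.** If $\mathcal C(\varphi)$ is empty, take $F=\emptyset$. Otherwise apply Lemma 2, with $\eta=1/12$, to the point masses on $\mathcal C(\varphi)$. Take for $W'$ the sign with mean $s\xi_t/4$. This is permitted because
$$s^2/16=9\delta/q_0^3\ge4q_0^{-2}\delta/(q(1-q)).$$
We obtain $\varphi':\{-1,1\}^\ell\to[0,1]$ such that $\Pi_0\varphi'\le e^{-100M}$, and $\Pi_{s\xi/4}\varphi'\ge3/4$ on $\mathcal C(\varphi)$.

Put $Tf(y)=\Pi_{y/4}f$. We claim that for $f>0$ and $\|a\|_\infty\le1/4$,
$$\Pi_{4a}(1/Tf)\le\exp(-\Pi_a\log f). \tag{3.3}$$

First let $\ell=1$, and normalize $f$ so that $\Pi_af=1$. Then $Tf(y)=\frac12(1+\Pi_{y/2-a}f)$. If $y$ has law $\Pi_{4a}$, the mixture of the laws $\Pi_{y/2-a}$ is $\Pi_a$. By convexity,
$$\Pi_{4a}(1/Tf)\le\Pi_a\frac2{1+f}.$$
Moreover $2/(1+x)\le(1+x)/2-\log x$ for $x>0$. Indeed, the right side minus the left vanishes at $1$ and has derivative $(x^3+x-2)/(2x(1+x)^2)$. Hence $\Pi_{4a}(1/Tf)\le1-\Pi_a\log f$, which implies (3.3).

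For general $\ell$, let $g_\pm$ be the result of applying $T$ to $f(\pm1,\cdot)$ in the last $\ell-1$ coordinates. By the case $\ell=1$, the mean of $1/Tf$ over the first coordinate is at most
$$g_+^{-(1+a_1)/2}\,g_-^{-(1-a_1)/2}.$$
Hölder's inequality in the remaining coordinates and induction prove (3.3).

Now take $f=\varphi'+e^{-100M}$ and $F=\{Tf>e^{-50M}\}$. Since $\Pi_0Tf=\Pi_0f$, we have $\Pi_0(F)\le2e^{-50M}\le e^{-25M}$. By concavity, $\log f\ge-100M(1-\varphi')$. Thus (3.3), with $a=s\xi/4$, gives $\Pi_{s\xi}(1/Tf)\le e^{25M}$. Markov's inequality gives the bound on $\Pi_{s\xi}(F^c)$. ∎

Let $\pi$ be a partition of $R^N$ into $d$ measurable cells, and let $Z_t$ be the index of the cell containing $X_t$. Let $m^\pi,v^\pi\in R^d$ be the vectors of the integrals of $m$ and $v$ over the cells. For $F\subset\{-1,1\}^\ell$ and $w\in[-1,1]^d$, put
$$h_F(w)=\Pi_{(w_{Z_1},\ldots,w_{Z_\ell})}(F). \tag{3.4}$$
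This is a polynomial in $w$, determined by the patterns, and $h_{F^c}=1-h_F$. For $\gamma>0$ and real $\sigma$, put
$$\Sigma(\sigma)=\{w\in R^d:\ \|w\|_\infty\le\tfrac18,\ \langle w,v^\pi\rangle=\sigma,\ |\langle w,m^\pi\rangle|\le\gamma\}.$$

The following maximal inequality is the main step. It avoids the factor $\log \ell$ in the exponent that a fine net of $\Sigma(\sigma)$ would cost.

**LEMMA 4.** *If $\Sigma(\sigma)$ is not empty, then, conditionally on the categories,*
$$E\sup_{w\in\Sigma(\sigma)}h_F(w)^2\le4^d\,e^{50\ell\gamma^2}\,\Pi_{\sigma\xi}(F). \tag{3.5}$$

**PROOF.** Since $\|v^\pi\|_1\le2$, we have $|\sigma|\le1/4$. Extend $h_F$ and the bilinear pairing to $\mathbb C^d$. Fix $w_0\in\Sigma(\sigma)$ and put
$$\Omega=\{z\in\mathbb C^d:\ \|z\|_\infty\le\tfrac14,\ \langle z,v^\pi\rangle=0,\ |\langle z,m^\pi\rangle|\le2\gamma\}.$$
This is a convex body in a complex subspace of dimension at most $d$, and it is invariant under multiplication by numbers of modulus one. The average of a polynomial over $w+\Omega$ is therefore its value at $w$.

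For $w\in\Sigma(\sigma)$ we have $w+\Omega\subset w_0+2\Omega$, and the ratio of the two volumes is at most $4^d$. Hence
$$\sup_{\Sigma(\sigma)}h_F^2\le4^d\cdot\big(\text{average of }|h_F|^2\text{ over }w_0+2\Omega\big). \tag{3.6}$$

Fix $w\in w_0+2\Omega$, and put $b=\langle w,m^\pi\rangle$ and $a_t=\sigma\xi_t$. Then
$$\|w\|_\infty\le5/8,\qquad |b|\le5\gamma,\qquad Ew_{Z_t}=a_t+b .$$
Consider the operator from $L^2(\Pi_{a_t})$ to $L^2(Z_t)$ that sends $f(y)=f_0+f_1(y-a_t)$ to $f_0+f_1(w_{Z_t}-a_t)$. We have $\|f\|^2\ge|f_0|^2+\frac{15}{16}|f_1|^2$. The squared norm of the image is at most
$$|f_0+f_1b|^2+\tfrac{25}{64}|f_1|^2\le(1+2|b|^2)\big(|f_0|^2+\tfrac12|f_1|^2\big)+\tfrac{25}{64}|f_1|^2\le(1+2|b|^2)\|f\|^2 .$$

The $Z_t$ are conditionally independent, and the tensor product of these $\ell$ operators sends $1_F$ to $h_F(w)$. The norm of a tensor product of Hilbert space operators is the product of their norms. Consequently
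$$E|h_F(w)|^2\le e^{50\ell\gamma^2}\Pi_{\sigma\xi}(F).$$
Taking expectations in (3.6) completes the proof. ∎

A *design* consists of a partition $\pi$ with $d$ cells, an integer $\ell\le n$, a number $M\ge d$, a rate $\delta$ satisfying (3.2), and a test $\varphi$ of level at most $e^{-2500M}$ on the $\delta$-sample of the first $\ell$ categories. The test is never applied to the actual categories. It serves only to define the set $F$ of Lemma 3.

**LEARNING ALGORITHM.** Let $\hat m\in R^d$ be the vector of relative frequencies of $Z_1,\ldots,Z_n$. Call a vector $u\in R^d$ with $\sum_j u_j=0$ *accepted* if
$$h_F(w)<\tfrac12\quad\text{whenever}\quad\|w\|_\infty\le\tfrac18,\quad\langle w,\hat m\rangle=\langle w,u\rangle=0. \tag{3.7}$$
Let $G_u$ be the union of the cells with $u_j>0$. Choose an accepted $u$ and put $\hat G=G_u$. If there is none, put $\hat G=\emptyset$.

The choice is a function of $(Z_1,\ldots,Z_n)$, so it is measurable. We denote the error due to the partition by
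$$\Delta(\pi)=\tfrac14(\|v\|_1-\|v^\pi\|_1).$$

**LEMMA 5.** *Fix a design, and condition on the categories.*

*(i) The vector $v^\pi$ is accepted with probability at least $1-2e^{-M}$.*

*(ii) Suppose that $(\Theta_1,\ldots,\Theta_\ell)\in\mathcal C(\varphi)$ and $s|\bar\xi_n|\le\frac14(M/\ell)^{1/2}$. Then, with probability at least $1-2e^{-M}$, every accepted $u$ satisfies $L(G_u)\le\Delta(\pi)+8s$.*

**PROOF.** Take $\gamma=\frac12(M/\ell)^{1/2}$. Hoeffding's inequality, applied to each of the $2^d$ sign vectors, gives
$$\Pr\big(\|\hat m-m^\pi-\bar\xi_nv^\pi\|_1>4\gamma\big)\le2^de^{-8n\gamma^2}\le e^{-M}.$$
Outside this event, every $w$ with $\|w\|_\infty\le1/8$ and $\langle w,\hat m\rangle=0$ satisfies
$$|\langle w,m^\pi\rangle|\le\gamma/2+|\bar\xi_n|\,|\langle w,v^\pi\rangle|. \tag{3.8}$$

By Lemmas 3 and 4, the probability that $h_F\ge1/2$ somewhere on $\Sigma(0)$ is at most
$$4\cdot4^de^{12.5M}e^{-25M}\le e^{-M}.$$
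By (3.8), every $w$ occurring in (3.7) for $u=v^\pi$ belongs to $\Sigma(0)$. This proves (i).

For (ii), the same bound applied to $F^c$ shows that $h_F>1/2$ throughout $\Sigma(s)$, except with probability at most $e^{-M}$. Suppose that this and (3.8) hold, and let $u$ be accepted.

If some $w$ in (3.7) had $|\langle w,v^\pi\rangle|\ge s$, we could multiply it by a number in $[-1,1]$ to obtain $\langle w,v^\pi\rangle=s$. By (3.8) the new vector would lie in $\Sigma(s)$, which contradicts (3.7). Hence the functional $\langle\cdot,v^\pi\rangle$ has norm at most $8s$ on $\{\hat m,u\}^\perp$, equipped with the maximum norm. By duality,
$$v^\pi=a\hat m+bu+z,\qquad\|z\|_1\le8s,$$
for some real $a$ and $b$. Summing the coordinates gives $|a|\le8s$. Therefore $\|v^\pi-bu\|_1\le16s$.

Let $g\in\{-1,1\}^d$ be the sign vector of $G_u$ if $b\ge0$, and that of its complement otherwise. Then $g_jbu_j\ge0$ for all $j$, and so
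$$\|v^\pi\|_1-\langle g,v^\pi\rangle=2\sum_{j:\,g_jv_j^\pi<0}|v_j^\pi|\le2\|v^\pi-bu\|_1\le32s .$$
The assertion follows from (2.1). ∎

If $\varphi$ has miss probability at most $\eta$ under $P$, then $P(\mathcal C(\varphi))\ge1-12\eta$ by Markov's inequality. Lemma 5 therefore gives
$$\Pr\big(L(\hat G)>\Delta(\pi)+8s\big)\le12\eta+4e^{-M}+P\big(s|\bar\xi_n|>\tfrac14(M/\ell)^{1/2}\big). \tag{3.9}$$

We turn to the converse. Fix a nonzero Lipschitz function $\psi$ on $R^N$, vanishing outside the unit cube, with $\int\psi=0$ and $|\psi|\le1$. For an integer $k\ge1$ and signs $\omega_j$, $j\in\{0,\ldots,k-1\}^N$, define on the cube
$$v_\omega(x)=k^{-\beta}\sum_j\omega_j\psi(kx-j),\qquad p_1=1+(1-q)v_\omega,\qquad p_2=1-qv_\omega. \tag{3.10}$$
After multiplying $\psi$ by a small constant, all these pairs satisfy Assumption 4. Their mixture $m$ is uniform, and $\|v_\omega\|_1=c_\psi k^{-\beta}$, where $c_\psi=\|\psi\|_1$.

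**LEMMA 6.** *Let $\tau=\log(1/\eta)\ge1$, $k^N\ge32\tau^2$ and $k^\beta\ge1/q_0$. Suppose that a rule satisfies*
$$\Pr\big(L(\hat G)>c_\psi k^{-\beta}/8\big)\le\eta$$
*for all $P\in\mathcal P$ and all pairs (3.10). Then $\mathcal P$ is $\big(q_0^{-2}k^{-2\beta},\,k^N/(160\tau),\,3\eta\big)$-distinguishable.*

**PROOF.** Put $d=k^N$ and $V=c_\psi k^{-\beta}$. Let $A_\omega$ be the event that the loss of $\hat G$, computed for $v_\omega$, is at most $V/8$. On $A_\omega$ we have $|\int(2\cdot1_{\hat G}-1)v_\omega|\ge V/2$.

For fixed $\hat G$, this integral has the form $\sum_j\omega_jc_j$ with $|c_j|\le V/d$. By Hoeffding's inequality, $A_\omega$ occurs for a proportion at most $2e^{-d/8}\le e^{-d/16}$ of all $\omega$. Hence there is an $\omega$ such that $A_\omega$ has probability at most $e^{-d/16}$ for independent uniform patterns.

Let $W$ be the channel (3.10) for this $\omega$. Under $Q$ its outputs are independent and uniform. Thus $A_\omega$ is a test of level at most $e^{-d/16}$, with miss probability at most $\eta$ on $\mathcal P$. We have $I(W)\le k^{-2\beta}$, while the $\delta$-sample has $I\ge4\delta$. Lemma 2 applies with $\delta=q_0^{-2}k^{-2\beta}$. ∎

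**THEOREM 1.** *Let Assumptions 1 and 2 hold for a given law $P$ of the infinite sequence of categories. The following are equivalent.*

*(a) There are rules $\hat G_n$, which may depend on $P$, such that $E\,L(\hat G_n)\to0$ for every pair of densities on $R^N$.*

*(b) For every $\delta\in(0,1]$, the laws of the infinite $\delta$-sample under $P$ and under $Q$ are mutually singular.*

**PROOF.** Assume (b). Let $\pi_j$ consist of the dyadic cubes of side $2^{-j}$ in $[-j,j)^N$, together with the complement of their union. Let $M_j$ be the number of its cells. Since dyadic step functions are dense in $L^1$, we have $\Delta(\pi_j)\to0$ for every $v$. Choose $\delta_j$ so that $s=1/j$ in (3.2).

Approximate a separating event for the $\delta_j$-sample by a cylinder event. This gives an integer $\ell_j$ and a test on the first $\ell_j$ instants, of level at most $e^{-2500M_j}$ and miss probability at most $1/j$. By Assumption 2 there are strictly increasing integers $n_j\ge\ell_j$ such that the last term of (3.9), for the $j$-th design, is at most $1/j$ for all $n\ge n_j$. Use this design for $n_j\le n<n_{j+1}$. By (3.9), $L(\hat G_n)\to0$ in probability. The loss is bounded, so (a) follows.

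Assume (a), and fix $\delta$ and a small $\eta>0$. Take $\beta=1$ and choose $k$ so large that it satisfies the conditions of Lemma 6, together with
$$q_0^{-2}k^{-2}\le\delta,\qquad \exp(-k^N/(160\tau))\le\eta .$$
There are finitely many pairs (3.10). For large $n$, the rule $\hat G_n$ therefore satisfies the hypothesis of Lemma 6 for the law of the first $n$ categories. This yields a test on the $\delta$-sample whose two error probabilities sum to at most $4\eta$. Since $\eta$ is arbitrary, (b) follows. ∎

The next theorem determines the order of the best possible error.

**THEOREM 2.** *Let Assumptions 1 and 4 hold, and let $0<\eta<1/13$. There are constants $c,C>0$, depending only on $q,\eta,N,\beta$ and $C_0$, with the following properties for every $n$ and every family $\mathcal P$.*

*(i) Without any further assumption,*
$$R(\eta)\ge c\,\rho(3\eta). \tag{3.11}$$

*(ii) If Assumption 3 holds and $B\rho(\eta)^{2+N/\beta}\le c$, then*
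$$R(13\eta)\le C\,\rho(\eta). \tag{3.12}$$
*Under Assumption 3 alone, (3.12) holds with a constant that depends also on $B$.*

**PROOF.** (i) Let $r>R(\eta)$. We show that $\rho(3\eta)$ is at most a constant multiple of $r$. Since $\rho\le1$, we may suppose that $r$ is smaller than a suitable constant.

Let $k$ be the largest integer with $c_\psi k^{-\beta}\ge8r$. Then $k$ is large enough for Lemma 6, and $k^{-\beta}\le16r/c_\psi$. Put
$$\varepsilon=k^{-\beta}\max\{q_0^{-1},(160\tau)^{\beta/N}\}.$$
For small $r$ we have $\varepsilon\le1$. Also $\varepsilon^2\ge q_0^{-2}k^{-2\beta}$ and $\varepsilon^{-N/\beta}\le k^N/(160\tau)$. Lemma 6 gives $\rho(3\eta)\le\varepsilon$, as required.

(ii) Since $R\le1/2$, we may suppose that $\rho(\eta)$ is smaller than a suitable constant. Put
$$\varepsilon=2\rho(\eta),\qquad\delta=\varepsilon^2,\qquad M=\varepsilon^{-N/\beta}/2500,\qquad\ell=n .$$
Then $s\le1$, $M\ge1$ and $4e^{-M}\le\eta/2$. By (2.2) there is a test of level at most $e^{-2500M}$ with miss probability at most $\eta$ on $\mathcal P$.

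Divide the unit cube into $k^N$ equal cubes, where $k=\lfloor M^{1/N}\rfloor$, and attach its complement to one of them. Only cubes on which $v$ changes sign contribute to $\Delta(\pi)$, and on those $|v|\le2C_0(\sqrt N/k)^\beta$. Thus $\Delta(\pi)+8s$ is at most a constant multiple of $\varepsilon$.

By Assumption 3, the last term of (3.9) is at most $16s^2B/M$. This is a constant multiple of $B\varepsilon^{2+N/\beta}$, and so is at most $\eta/2$ when $c$ is small. Now (3.9) gives (3.12).

Finally, if $B\rho(\eta)^{2+N/\beta}>c$, then $\rho(\eta)$ is bounded below by a constant depending on $B$. The last assertion follows from $R\le1/2$. ∎

Part (i) of Lemma 5 holds for every sequence of categories. Several designs can therefore be imposed together, and knowledge of $P$ can sometimes be dispensed with.

**THEOREM 3.** *Let Assumption 1 hold. There are rules $\hat G_n$, depending only on $q$ and $N$, such that $E\,L(\hat G_n)\to0$ for every pair of densities on $R^N$ and every stationary ergodic law $P\ne Q$ with $P(\Theta_1=\theta_1)=q$.*

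**PROOF.** Enumerate the triples $(\delta,J,c)$ in which $\delta$ and $c$ are positive rationals, $\delta$ satisfies (3.2), and $J$ is a nonempty finite set of positive integers. Let $\xi'_t$ equal $\xi_t$ if $\Theta_t$ is revealed in the $\delta$-sample, and $0$ otherwise. The test of a triple rejects when $|U_n|>c$, where
$$U_n=n^{-1}\sum_{t=0}^{n-\max J}\ \prod_{j\in J}\xi'_{t+j}.$$
Under $Q$ this statistic has mean zero, and the bounded differences inequality bounds the level by $2\exp(-nc^2/(2|J|^2))$. Thus the $i$-th test has level at most $\exp(-2500\kappa_in)$ for some $\kappa_i>0$ and all large $n$.

Choose $i_n\le n$ tending to infinity so slowly that this bound, and $\kappa_in\ge\sqrt n$, hold for all $i\le i_n$. From the partitions in Theorem 1, take the finest with at most $\sqrt n$ cells. With this partition $\pi$, form the first $i_n$ designs, taking $\ell=n$ and $M=\kappa_in$. Put $\hat G_n=G_u$ for a vector $u$ accepted by all of them, and $\hat G_n=\emptyset$ if there is none. By Lemma 5 (i), such a vector exists with probability at least $1-2ne^{-\sqrt n}$.

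Since $P\ne Q$, there is a $J$ with $E\prod_{j\in J}\xi_j\ne0$. Fix $\delta$. The process $(\xi'_t)$ is ergodic, being a function of an ergodic process and an independent i.i.d. process. Hence, almost surely,
$$U_n\to\delta^{|J|}E\prod_{j\in J}\xi_j,\qquad\bar\xi_n\to0 .$$
For small $c$, the miss probability of the test $(\delta,J,c)$ tends to zero. The conditions of Lemma 5 (ii) for its design therefore hold with probability tending to one. It follows that $\limsup E\,L(\hat G_n)\le8s$. Letting $\delta\to0$ proves the theorem. ∎

## § 4. Examples.

We first record a way of bounding $\rho$ from below. Put $\chi_J=\prod_{t\in J}\big(\xi_t/\sqrt{q(1-q)}\big)$. These functions are orthonormal under $Q$. If $S$ is the set of revealed instants, the likelihood ratio of the $\delta$-sample is $\sum_{J\subset S}(E_P\chi_J)\chi_J$. By the Cauchy–Schwarz inequality, $(\delta,\Lambda,\eta)$-distinguishability of $\{P\}$, with $\eta\le1/2$, implies
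$$e^\Lambda\le4\sum_{J\subset\{1,\ldots,n\}}\delta^{|J|}(E_P\chi_J)^2. \tag{4.1}$$
The orders below hold for each fixed $\eta<1/13$.

**EXAMPLE 1.** Let the categories be independent, with known prior probabilities $q^{(t)}\to q$. By the estimate in the proof of Lemma 1, the squared Hellinger distance between the two laws of the $t$-th term of the $\delta$-sample is of order $\delta(q^{(t)}-q)^2$. Kakutani's theorem [9] states that two product measures with nonsingular factors are singular exactly when these squared distances have an infinite sum. By Theorem 1, learning without a teacher is possible for all densities if and only if
$$\sum_t\,(q^{(t)}-q)^2=\infty. \tag{4.2}$$
Thus the drift allowed in [17] can replace the teacher even when it dies out.

**EXAMPLE 2.** Let $q=1/2$, and identify the categories with signs. Divide time into independent blocks of lengths $k_1,k_2,\ldots\ge2$. Within each block, let the signs be uniformly distributed subject to their product being $1$. Then $E\bar\xi_n^2\le1/(2n)$.

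The squared Hellinger distance for the $j$-th block of the $\delta$-sample is a constant multiple of $\delta^{k_j}$. Learning is therefore possible for all densities if and only if
$$\sum_j\delta^{k_j}=\infty\quad\text{for every }\delta>0 .$$
For $k_j=j+1$ this fails, although $P$ itself is singular to $Q$. So condition (b) cannot be reduced to the case $\delta=1$.

Now let all blocks have length $k$, and let $k$ divide $n$. Put $\mu=n\delta^k/k$. The sum in (4.1) is $(1+\delta^k)^{n/k}\le e^\mu$. In the other direction, reject when at least $\mu/2$ blocks are completely revealed and all these blocks have product $1$. This test has level at most $2^{-\mu/2}$ and miss probability at most $4/\mu$. Theorem 2 gives
$$R(\eta)\asymp n^{-\beta/(2k\beta+N)}. \tag{4.3}$$
The classical order with a teacher is given by the same formula with $k=1$.

**EXAMPLE 3.** Let the categories form a stationary symmetric Markov chain that changes state with a known probability $\lambda=\lambda_n\le1/4$, where $n\lambda\to\infty$.

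Here $E\chi_J=0$ when $|J|$ is odd. For $J=\{t_1<\cdots<t_{2j}\}$ it equals $\prod_i(1-2\lambda)^{t_{2i}-t_{2i-1}}$. The sum in (4.1) is thus at most
$$\prod_{t<t'}\big(1+\delta^2(1-2\lambda)^{2(t'-t)}\big)\le e^{n\delta^2/\lambda}.$$
It is also at most $(1+\delta)^n\le e^{n\delta}$.

For the other direction, divide time into blocks of length $b=\min(\lfloor1/(2\lambda)\rfloor,\lceil2/\delta\rceil)$. In each block containing at least two revealed categories, compare the first two. A block qualifies with probability at least $(b\delta/6)^2$, as one sees by considering its two halves. The expected number $\mu$ of comparisons is therefore at least a constant multiple of $n\min(\delta,\delta^2/\lambda)$.

Given the revealed instants, the comparisons are independent. Each shows agreement with probability $1/2$ under $Q$, and with probability at least $5/8$ under $P$. Reject when there are at least $\mu/2$ comparisons and more than $9/16$ of them show agreement. The level is at most $e^{-\mu/256}$, and the miss probability is at most $4/\mu+e^{-\mu/256}$.

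These bounds show that $\rho$ has the order displayed below. Assumption 3 holds with $B=1/\lambda$, and $B\rho^{2+N/\beta}\to0$. Hence Theorem 2 gives
$$R(\eta)\asymp n^{-\beta/(2\beta+N)}+(\lambda/n)^{\beta/(4\beta+N)}. \tag{4.4}$$
In this range, the order attainable with a teacher is attainable without one exactly when $\lambda=O(n^{-2\beta/(2\beta+N)})$. A similar transition was found for the mean of a Gaussian mixture in [19].

## § 5. Acknowledgement.

The model is Example 2 of [17]. The use of the average of the two error probabilities, which is insensitive to unknown mixing proportions, follows [11]. Comparison of noise with erasure appears in Samorodnitsky [15] and in Polyanskiy and Wu [13]. Lemma 1 adapts the usual coordinate-by-coordinate argument for such comparisons.

Inequality (3.3) is a case of the reverse hypercontractivity of Mossel, Oleszkiewicz and Sen [12]. Its use for smoothing a test is due to Liu, van Handel and Verdú [10]. Estimation by tests, and equations like (2.2) that balance information against dimension, go back to Le Cam and Birgé; see [4] and [18].

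## References

[1] K. Abraham, É. Gassiat and Z. Naulet, Frontiers to the learning of nonparametric hidden Markov models, arXiv:2306.16293.

[2] G. Alexandrovich, H. Holzmann and A. Leister, Nonparametric identification and maximum likelihood estimation for hidden Markov models, *Biometrika* 103 (2016), 423–434.

[3] E. S. Allman, C. Matias and J. A. Rhodes, Identifiability of parameters in latent structure models with many observed variables, *Ann. Statist.* 37 (2009), 3099–3132.

[4] L. Birgé, Approximation dans les espaces métriques et théorie de l'estimation, *Z. Wahrsch. Verw. Gebiete* 65 (1983), 181–237.

[5] É. Gassiat, A. Cleynen and S. Robin, Inference in finite state space non parametric hidden Markov models and applications, *Stat. Comput.* 26 (2016), 61–71.

[6] É. Gassiat, I. Kaddouri and Z. Naulet, Clustering risk in non-parametric hidden Markov and i.i.d. models, arXiv:2309.12238.

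[7] É. Gassiat and J. Rousseau, Nonparametric finite translation hidden Markov models and extensions, *Bernoulli* 22 (2016), 193–212.

[8] P. Hall and X.-H. Zhou, Nonparametric estimation of component distributions in a multivariate mixture, *Ann. Statist.* 31 (2003), 201–224.

[9] S. Kakutani, On equivalence of infinite product measures, *Ann. of Math.* 49 (1948), 214–224.

[10] J. Liu, R. van Handel and S. Verdú, Second-order converses via reverse hypercontractivity, *Math. Stat. Learn.* 2 (2019), 103–163.

[11] A. K. Menon, B. van Rooyen, C. S. Ong and R. C. Williamson, Learning from corrupted binary labels via class-probability estimation, *Proc. ICML* (2015).

[12] E. Mossel, K. Oleszkiewicz and A. Sen, On reverse hypercontractivity, *Geom. Funct. Anal.* 23 (2013), 1062–1097.

[13] Y. Polyanskiy and Y. Wu, Strong data-processing inequalities for channels and Bayesian networks, in *Convexity and Concentration*, Springer (2017), 211–249.

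[14] D. Ryabko, Pattern recognition for conditionally independent data, *J. Mach. Learn. Res.* 7 (2006), 645–664.

[15] A. Samorodnitsky, On the entropy of a noisy function, *IEEE Trans. Inform. Theory* 62 (2016), 5446–5464.

[16] I. Steinwart, D. Hush and C. Scovel, Learning from dependent observations, *J. Multivariate Anal.* 100 (2009), 175–194.

[17] M. Watanabe, On a pattern classification problem on the basis of a training sequence associated with dependent random variables, *Bull. Math. Statist.* 16 (1974), 35–48.

[18] Y. Yang and A. Barron, Information-theoretic determination of minimax rates of convergence, *Ann. Statist.* 27 (1999), 1564–1599.

[19] Y. Zhang and N. Weinberger, Mean estimation in high-dimensional binary Markov Gaussian mixture models, *Adv. Neural Inf. Process. Syst.* 35 (2022).
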